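# Learning Apart in Finite-Horizon Turn-based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that meet in a game have often been trained separately. Previous work learns an ε-Nash Equilibrium of an N-player finite-horizon turn-based stochastic game (FTSG) in $\tilde O(1/\epsilon^2)$ episodes, but all players must follow one common run of the algorithm. We study players who share no data, no messages and no random seed, and we determine for every finite extensive form with perfect recall whether they can reach an equilibrium. If the form has no hidden moves, as in every FTSG, then $\epsilon^{-2-o(1)}$ episodes per player suffice, and the exponent 2 is optimal. In every other form, no number of episodes suffices. The upper bound comes from a framework, *Warped Backward Induction* (WBI), which solves a slightly wrong game chosen to make the solution smooth. Finally, we prove that learning apart selects the equilibrium: in an FTSG without ties, every uniformly consistent separate learner converges to the backward induction outcome.

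## KEYWORDS

Multi-agent Learning; Reinforcement Learning; Equilibrium Selection

## 1 INTRODUCTION

Self-play is a standard way to prepare an agent for a game. The agent controls every seat of a simulator, computes an equilibrium, and later plays its own part against agents trained elsewhere. This is safe in two-player zero-sum games, whose equilibrium policies are interchangeable. In general-sum games, parts of different equilibria need not form a Nash Equilibrium (NE) [5].

For Finite-horizon Turn-based Stochastic Games (FTSG), the UBVP framework [1] gives a sample complexity of $\tilde O(1/\epsilon^2)$, as for a single player. That work closes with two unresolved issues. Its guarantee requires the players to explore together, and it cannot say which NE they reach. Kearns, Mansour and Singh [15] also require a common run of their planner, and observe that sampling noise can make independent copies fail.

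The difficulty is not one of tie-breaking. A late mover may be almost indifferent between two actions that matter greatly to an earlier mover. For every sample size there are games in which independent data sets disagree about the late mover's preference. Smoothing the choices helps, but each turn amplifies the remaining error, so the direct analysis gives an exponent of $1/\epsilon$ that grows with the horizon.

In this work we show that this loss is avoidable, and that the two issues of [1] are linked. Let $\epsilon_n(\Gamma)$ be the smallest worst-case Nash gap that separately trained players can guarantee on a game form $\Gamma$, using $n$ episodes each. We prove three results.

1. If $\Gamma$ has no hidden moves, then $\epsilon_n(\Gamma)=n^{-1/2+o(1)}$ (Theorem 6.1). This covers FTSGs with any number of players and any horizon.
2. If $\Gamma$ has a hidden move, then $\inf_n\epsilon_n(\Gamma)>0$ (Theorem 6.2).
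3. In an FTSG without ties, every separate learner whose worst-case gap vanishes converges to the backward induction outcome (Theorem 6.3).

The third result assumes nothing about rationality off the path of play. Outcomes that rest on non-credible threats are excluded by the Nash requirement alone. Our rates are for a fixed form, and we do not claim a polynomial dependence on its size.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 explains the idea on a small example. Section 5 presents WBI, and Section 6 gives the three theorems. The longer proofs are in the appendices.

## 2 RELATED WORK

**Stochastic games** UBVP [1] and sparse sampling [15] compute all policies from the same data. Decentralized learning with private information has been obtained for turn-based zero-sum games with reachability objectives [2]. Our games are general-sum, and the players never interact during training, so they cannot coordinate through their actions.

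**Cross-play and replicability** Zero-shot coordination studies separately trained agents with common rewards [12]. Self-play also has guarantees in games close to constant-sum polymatrix games [19]. We place no restriction on the rewards. Replicable algorithms make independent runs agree by sharing a seed [9, 14]. Without a seed, list replicability confines the output to a short list [24], but different runs may still choose different entries.

**Equilibrium selection** Kohlberg and Mertens [16] and Govindan and Wilson [10] describe the topology of the equilibrium graph. Demichelis, Ritzberger and Swinkels [7] study its geometry for perfect-information games, and are closest to Theorem 6.3. Selection by small perturbations of a game generally breaks down once ε-best responses are allowed [13]. Our argument allows them, and uses continuity over the whole space of rewards. The fold in the equilibria of coordination games is well known from global games [6]. Theorem 6.2 shows that every hidden move produces such a fold.

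**Smoothing and parametrization** Backward induction with smoothed responses is a form of agent quantal response [20]. Bias reduction by Taylor expansion on independent batches is known in functional estimation [17]. Our main tool builds on the Yomdin–Gromov lemma [3, 11, 23], which covers a semialgebraic set by finitely many charts with bounded derivatives. We need a single map, close to the identity, with bounds that are uniform over a family. Smooth triangulations [22] give a single map, but do not supply these bounds.

## 3 PROBLEM FORMULATION

We first define the games, then equilibria, and finally the measure of performance.

### 3.1 Game forms and FTSGs

A *game form* $\Gamma$ is a finite tree with chance nodes and decision nodes. The decision nodes are partitioned into information sets. There is at least one such set. Each set $I$ belongs to one of $N$ players and has an action set $\mathcal A(I)$ of size at least two.

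For a node $v$, let $\mathrm{past}(v)$ be the set of pairs $(I,a)$ on the path to $v$. We assume perfect recall: two nodes in an information set of player $i$ have the same past at the information sets of $i$. In particular, no path meets an information set twice.

**Definition 1.** *The form $\Gamma$ has **no hidden moves** if $\mathrm{past}(v)=\mathrm{past}(v')$ whenever $v$ and $v'$ lie in the same information set.*

Thus each mover knows the earlier actions and the information sets at which they were taken. Chance moves may still be unobserved.

A *game* $\mathcal G$ on $\Gamma$ specifies the chance probabilities and, at each leaf $z$, a distribution of rewards in $[0,1]^N$ with mean $r(z)$.

An FTSG [1] has a horizon $H$, a finite set of states, an initial state, and one mover at each state. An action $a$ at state $s$ and depth $h$ gives random rewards in $[0,1]^N$ with mean $r(s,a,h)$, and a next state drawn from $P(\cdot|s,a,h)$. Take the state-action histories as nodes and divide total rewards by $H$. This gives a game with singleton information sets, hence with no hidden moves.

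### 3.2 Nash Equilibrium

A policy $\pi_i$ assigns a distribution $\pi(\cdot|I)$ to each information set of player $i$. In an FTSG it may therefore randomize and depend on the history.

Let $\kappa(v)$ be the product of the chance probabilities on the path to $v$. Put $x_{i,z}=\kappa(z)r_i(z)$, and regard $x$ as a vector in $\mathbb R^d$. The value of a policy tuple $\pi$ is

$$V_i^\pi(x)=\sum_z x_{i,z}\prod_{(I,a)\in\mathrm{past}(z)}\pi(a|I). \tag{1}$$

We use this formula for every $x\in\mathbb R^d$.

**Definition 2.** *The **Nash gap** of $\pi$ is*

$$\mathrm{Gap}(x,\pi)=\max_i\max_{\pi_i'}\left(V_i^{(\pi_i',\pi_{-i})}(x)-V_i^\pi(x)\right).$$

*The tuple $\pi$ is an **ε-NE** if its gap is at most $\epsilon$, and an **NE** if its gap is zero.*

This is the largest best response distance of [1]. We also write $\mathrm{Gap}(\mathcal G,\pi)$. By Eq. (1), the gap is Lipschitz in $(x,\pi)$ on bounded sets.

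### 3.3 Performance Measurements

A *separate learner* with budget $n$ consists of one algorithm for each player. Algorithm $i$ plays at most $n$ episodes of its own copy of $\mathcal G$. It controls all seats, possibly adaptively, and sees the whole path and all rewards. It then outputs a policy for player $i$. The algorithms may be designed together with knowledge of $\Gamma$, but their runs are independent.

Training is private, so each output acts as a mixed strategy. By Kuhn's theorem [18], it is equivalent to a policy $\bar\pi_i^{\mathcal G}$. We call $\bar\pi^{\mathcal G}$ the *cross-play tuple* and define

$$\epsilon_n(\Gamma)=\inf_{\text{separate learners}}\ \sup_{\mathcal G\text{ on }\Gamma}\ \mathrm{Gap}(\mathcal G,\bar\pi^{\mathcal G}).$$

A gap of $\epsilon$ means that no player gains more than $\epsilon$ by abandoning its algorithm. This holds even if it knows the true game and the other algorithms.

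Theorems 6.2 and 6.3 use only the following property of a learner.

**Lemma 3.1.** *Fix a separate learner and the chance probabilities. If the reward distributions vary continuously in total variation, so does the distribution of the path under $\bar\pi^{\mathcal G}$.*

*Proof.* Training involves a bounded number of reward draws. Couple the runs on two games draw by draw. All outputs agree unless some draw differs, and the probability of this tends to zero with the distance between the reward distributions. □

Below, $C$ and $c$ denote positive constants that may change from line to line. In Section 5 they may depend on $\Gamma$ and a smoothness order $k$, but not on $\epsilon$ or the unknown game.

## 4 LEARNING APART IN FTSG

This section gives intuition only. Consider a game with two moves. Player 1 chooses *Out* and receives $1/2$, or chooses *In*. After *In*, player 2 chooses *Left*, with mean rewards $(1,\frac12+\Delta)$, or *Right*, with rewards $(0,\frac12)$. Only $\Delta$ is unknown.

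### 4.1 Solving the empirical game

For a single player it is enough to solve the empirical game. Here, suppose that $\Delta$ has order $n^{-1/2}$ and each run estimates it as positive with probability $3/4$. Then player 2 plays *Left* with probability $3/4$, so *In* is worth $3/4$. Yet player 1 stays *Out* with probability $1/4$. The gap is at least $1/16$, however large $n$ is.

### 4.2 Smoothing the responses

Let the probability $p$ of *Left* rise gradually as $\Delta$ crosses $[-\epsilon,\epsilon]$. Player 1 must switch while $p$ is within $O(\epsilon)$ of $1/2$. This happens on an interval of $\Delta$ of length about $\epsilon^2$. With $H$ moves, the interval can shrink to $\epsilon^H$, and locating it takes $\epsilon^{-2H}$ samples.

### 4.3 Waiting for the earlier mover

Player 2 is almost indifferent throughout $[-\epsilon,\epsilon]$, and can use this freedom. Let $p$ rise to $1/2$ on the first third of the interval, stay there on the second, and rise to 1 on the last. Player 1 now has an interval of length $2\epsilon/3$ in which to switch.

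In effect, the players solve the smoothed game at a warped parameter $\psi(\Delta)$. The warp stays within $O(\epsilon)$ of $\Delta$ and slows down where the solution changes quickly. In a general game, the fast changes occur along curved, intersecting surfaces in many dimensions. We show that one warp handles all of them.

## 5 WARPED BACKWARD INDUCTION

We first give the procedure and then its analysis. Throughout this section, $\Gamma$ has no hidden moves.

### 5.1 WBI procedure

**Smoothed backward induction.** For $\epsilon>0$ and $x\in\mathbb R^d$, define a tuple $\pi=F(\epsilon,x)$ by processing the information sets in decreasing order of $|\mathrm{past}(I)|$. At a set $I$ of player $i$, put

$$q(I,a)=\sum_{z:\,(I,a)\in\mathrm{past}(z)}x_{i,z}\prod_{\substack{(K,b)\in\mathrm{past}(z)\\ K\text{ after }I}}\pi(b|K),\qquad \pi(a|I)=\frac{\epsilon}{\mu_I-q(I,a)}. \tag{2}$$

Here $\mu_I>\max_aq(I,a)$ is the unique number that makes the probabilities sum to one. Every set $K$ in the product has a strictly larger past than $I$, so the definition is not circular.

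Recall that a map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. The map $F$ is semialgebraic and has positive entries. It is analytic by the implicit function theorem.

**Warping.** The following theorem is our main tool. It is proved in Appendix A.

**Theorem 5.1.** *(Warping) Let $k\ge1$ and $\delta>0$, and let $\mathcal X\subset\mathbb R^d$ be a compact cube. Let $f:(0,\infty)\times\mathbb R^d\to\mathbb R^{d'}$ be bounded, semialgebraic and of class $C^k$. There is a constant $C$ with the following property. For each $\epsilon\in(0,1]$, some $C^k$ map $\psi_\epsilon:\mathbb R^d\to\mathbb R^d$ satisfies*

$$\|\psi_\epsilon(x)-x\|_\infty\le\epsilon,\qquad \left|\partial_x^\alpha\big[f(\epsilon,\psi_\epsilon(x))\big]\right|\le C\epsilon^{-|\alpha|-\delta}$$

*for all $x\in\mathcal X$ and $|\alpha|\le k$.*

No bound on the derivatives of $f$ is assumed.

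Suppose that an episode of uniformly random play ends at $z$ with rewards $R$. Form the vector whose $(i,z)$ entries are $R_i\prod_{(I,a)\in\mathrm{past}(z)}|\mathcal A(I)|$ and whose other entries are zero. This is a bounded unbiased estimate of $x$. Let $\mathcal X$ be a cube containing all possible estimates.

Fix $k\ge2$. Apply Theorem 5.1 with $\delta=1/k$ to the entrywise root $f=F^{1/k}$, and define

$$p(x)=F(\epsilon,\psi_\epsilon(x)),\qquad L=\epsilon^{-1-2/k}.$$

The map $p$ depends only on $\Gamma$, $k$ and $\epsilon$, so the players can agree on it in advance.

**Bias correction.** Each player now produces a random policy whose mean is close to its part of $p(x)$.

**Algorithm 1** Warped Backward Induction, for player $i$

> **Input:** $\Gamma,k,\epsilon$
>
> Set $m=\lceil\epsilon^{-2-6/k}\rceil$.
>
> **for** each information set $I$ of player $i$ **do**
>
> 1. Play $k$ fresh batches of $m$ uniformly random episodes. Let $X_0,\dots,X_{k-1}$ be the batch means of the estimates of $x$.
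> 2. For $a\in\mathcal A(I)$, compute
> $$\hat p_a=\sum_{j=0}^{k-1}\frac1{j!}D^jp_{I,a}(X_0)[X_1-X_0,\dots,X_j-X_0].$$
> 3. If $\hat p\ge0$, set $\pi(\cdot|I)=\hat p$. Otherwise let $\pi(\cdot|I)$ be uniform.
>
> **end for**
>
> **Output:** $\pi_i$

Since $\sum_ap_{I,a}\equiv1$, the entries of $\hat p$ always sum to one.

### 5.2 Analysis for WBI

**Lemma 5.2.** *For all $x\in\mathcal X$, we have $\mathrm{Gap}(x,p(x))\le C\epsilon$.*

*Proof.* First let $\pi=F(\epsilon,x')$ for any $x'\in\mathbb R^d$. By Eq. (2),

$$\max_aq(I,a)-\sum_a\pi(a|I)q(I,a)\le\sum_a\pi(a|I)\big(\mu_I-q(I,a)\big)=|\mathcal A(I)|\epsilon.$$

Change $\pi_i$ into any $\pi_i'$ one information set at a time, in increasing order of $|\mathrm{past}(I)|$. When $I$ is changed, all sets after it still follow $\pi$. All nodes of $I$ have the same past. By Eq. (1), the gain is therefore a product of probabilities times

$$\sum_a\big(\pi'(a|I)-\pi(a|I)\big)q(I,a),$$

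and is at most $|\mathcal A(I)|\epsilon$. Summing gives $\mathrm{Gap}(x',\pi)\le C\epsilon$. Now take $x'=\psi_\epsilon(x)$ and use that the gap is Lipschitz. □

The next lemma bounds the derivatives relative to the probabilities themselves. This is what keeps $\hat p$ nonnegative.

**Lemma 5.3.** *On $\mathcal X$, we have $|\partial^\alpha p_{I,a}|\le CL^{|\alpha|}p_{I,a}$ for all $|\alpha|\le k$.*

*Proof.* The largest probability in Eq. (2) is at least $1/|\mathcal A(I)|$, so $\mu_I\le\max_aq(I,a)+|\mathcal A(I)|\epsilon$. The values $q$ are bounded on the unit neighborhood of $\mathcal X$. Hence $p_{I,a}\ge c\epsilon$.

Put $g=p_{I,a}^{1/k}\ge c\epsilon^{1/k}$. For $1\le|\alpha|\le k$, Theorem 5.1 gives

$$|\partial^\alpha g|\le C\epsilon^{-|\alpha|-1/k}\le Cg\,\epsilon^{-|\alpha|-2/k}\le CgL^{|\alpha|}.$$

Apply the Leibniz rule to $p_{I,a}=g^k$. □

**Lemma 5.4.** *The output of Algorithm 1 satisfies $|\mathbb E\,\pi(a|I)-p_{I,a}(x)|\le C\epsilon$.*

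*Proof.* The batches are independent and unbiased. Thus $\mathbb E[\hat p_a|X_0]$ is the Taylor polynomial of $p_{I,a}$ of degree $k-1$ at $X_0$, evaluated at $x$. Since $m\ge L^2\epsilon^{-2/k}$, Lemma 5.3 and Hoeffding's inequality give

$$|\mathbb E\,\hat p_a-p_{I,a}(x)|\le CL^k\,\mathbb E\|X_0-x\|^k\le C(L/\sqrt m)^k\le C\epsilon.$$

Suppose that $\|X_j-x\|\le c/L$ for all $j$, with $c$ small enough. By Lemma 5.3, the terms with $j\ge1$ then have total size at most $p_{I,a}(X_0)/2$, so $\hat p\ge0$. The uniform fallback is therefore used with probability at most $C\exp(-c\epsilon^{-2/k})$. We always have $|\hat p_a|\le CL^k$, so the fallback changes the mean by at most $C\epsilon$. □

## 6 WHAT CAN BE LEARNED APART

We now give the rate of WBI, the forms on which separate learning is possible, and the equilibrium it must find.

### 6.1 The optimal exponent

**Theorem 6.1.** *(Rate) Suppose that $\Gamma$ has no hidden moves. For every $\delta>0$ there is a constant $C(\Gamma,\delta)$ such that, for all $n\ge1$,*

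$$\frac1{24\sqrt n}\le\epsilon_n(\Gamma)\le C(\Gamma,\delta)\,n^{-1/2+\delta}.$$

*Proof.* WBI uses independent data at different information sets, and Eq. (1) is multilinear. So we may take $\bar\pi(a|I)=\mathbb E\,\pi(a|I)$ as the cross-play tuple. Lemmas 5.2 and 5.4 bound its gap by $C\epsilon$. Each player uses at most $C\epsilon^{-2-6/k}$ episodes. Taking $k$ large gives the upper bound.

The lower bound is the usual two-point argument. Let chance lead surely to a first decision node. Its mover receives a Bernoulli reward with mean $\frac12\pm\Delta$ after one action, and $\frac12$ otherwise. Take $\Delta=1/(6\sqrt n)$. The two training distributions have KL divergence at most $16n\Delta^2$, hence total variation at most $1/2$. In one of the two games, the mover errs with probability at least $1/4$ and loses at least $\Delta/4$. □

The theorem has counterparts in the two measurements of [1]. Suppose that the players meet in rounds $t=1,2,\dots$, each using $t$ private training episodes. For every $\delta>0$, the gaps of the first $T$ meetings sum to $O(T^{1/2+\delta})$. For all $\epsilon$ at once, only $O(\epsilon^{-2-\delta})$ meetings have a gap above $\epsilon$.

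### 6.2 Hidden moves prevent learning

**Theorem 6.2.** *(Impossibility) If $\Gamma$ has a hidden move, then $\inf_n\epsilon_n(\Gamma)>0$. This holds even when the chance probabilities are known.*

The proof, in Appendix B, embeds a one-parameter coordination game into an arbitrary hidden move. Its equilibria form a curve that folds back. Lemma 3.1 prevents a learner from jumping across the fold.

Theorems 6.1 and 6.2 together cover every finite form with perfect recall. The exponent of $1/\epsilon$ is either 2 or infinite.

### 6.3 The selected equilibrium

An FTSG has *no ties* if, at each depth and state, two different actions never give the mover the same expected reward-to-go, whichever deterministic history-dependent continuations follow them. For fixed $P$, this excludes finitely many hyperplanes of mean rewards. Backward induction then gives a unique tuple $\pi^*$.

**Theorem 6.3.** *(Selection) Let $\mathcal G$ be an FTSG with no ties, and let $\eta>0$. There is an $\epsilon>0$ with the following property. Suppose that a separate learner, with any budget, has gap at most $\epsilon$ on every FTSG that differs from $\mathcal G$ only in its rewards, including $\mathcal G$ itself. Then the path distributions of $\bar\pi^{\mathcal G}$ and $\pi^*$ are within $\eta$ in total variation.*

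For example, take the game of Section 4 with $\Delta>0$. The pair (*Out*, *Right*) is an NE, and remains one under all small changes of the rewards. A common run is free to select it. A uniformly consistent separate learner cannot.

The proof is in Appendix C. For each candidate outcome we construct, continuously, a game in which that outcome is not an equilibrium outcome. The only exceptions are candidates near the outcome of $\pi^*$, to which we assign $\mathcal G$ itself. Brouwer's theorem gives a candidate that the learner reproduces on its assigned game, and this must be one of the exceptions.

## 7 DISCUSSION

**Realized policies:** Our gap treats training as private. One may instead let a deviator see the other players' trained policies. By convexity, this can only increase the expected gap, so Theorems 6.2 and 6.3 still apply. For an upper bound, let each player output its part of $p(X_0)$ with $m=\lceil L^2/\epsilon^2\rceil$. Lemmas 5.2 and 5.3 give an expected gap of $O(\epsilon)$ from $O(\epsilon^{-4-4/k})$ episodes. This exponent is also independent of $H$ and $N$. We do not claim that it is optimal.

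**Other solvers:** Theorems 6.2 and 6.3 apply to any solver that returns a policy tuple continuously as a function of the mean rewards. Examples are a fixed number of gradient steps and a continuous neural network. Uniformity over the rewards is essential: a solver that need only work near one game without ties may select any of its pure NEs that persists nearby.

**Size of the game:** The constant $C(\Gamma,\delta)$ comes from semialgebraic geometry and may be very large. WBI matches UBVP in the exponent of $1/\epsilon$ only, and we make no claim of computational efficiency. Whether the factor $n^\delta$ can be replaced by logarithms remains open.

## 8 CONCLUSIONS

We have characterized the finite game forms with perfect recall in which separately trained players can reach a Nash Equilibrium. They are exactly the forms without hidden moves, which include all FTSGs. On these forms, WBI attains the single-player exponent without shared data or randomness. In FTSGs without ties, the same requirement also determines the outcome: it must be the one given by backward induction.

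## A PROOF OF THEOREM 5.1

### A.1 Notation and standard facts

Call a map *tame* if it is semialgebraic and of class $C^k$. A *parameter space* is a set $T=(0,\infty)\times\mathbb R^e$, with the weight

$$\omega(\epsilon,\theta)=\epsilon+1/\epsilon+\|\theta\|_2^2\ge2.$$

Constants never depend on the parameter $t\in T$. We write $Q_r=[-r,r]^d$. We use the following facts [4, 8].

- **(F1)** Anything defined from semialgebraic objects by a first-order formula is semialgebraic. This includes derivatives, maxima and inverses. Every semialgebraic surjection has a semialgebraic section.
- **(F2)** The domain of a semialgebraic map splits into finitely many locally closed semialgebraic sets, on each of which the map is continuous. In a semialgebraic family of functions of one variable, each member is $C^1$ and monotone between a bounded number of points.
- **(F3)** A continuous semialgebraic function on a relatively closed semialgebraic subset of an open semialgebraic set has a continuous semialgebraic extension to that open set.
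- **(F4)** (Efroymson) A continuous semialgebraic function on a Euclidean space can be approximated by an analytic semialgebraic function, within any positive continuous semialgebraic tolerance.
- **(F5)** A continuous semialgebraic function on $T$ is bounded by $C\omega^M$ for some integer $M\ge1$. Indeed, its maximum on the compact set $\{\omega\le R\}$ is semialgebraic in $R$, so it grows at most polynomially.

### A.2 Walls

The first lemma says that a function which is already smooth in $x$ can vary quickly in $y$ only near a few values of $y$. We call these values *walls*. Differentiating along a curve of maximizers is an idea from proofs of the Yomdin–Gromov lemma [3, 11].

**Lemma A.1.** *Let $g(t,x,y)$ be tame on $T\times\mathbb R^l\times\mathbb R$. Suppose that $|\partial_x^\alpha g|\le\Lambda_t$ on the box $[-3,3]^l\times[-4,4]$ for all $|\alpha|\le k$. Then for each $t$ there is a set $B\subset[-4,4]$, of size bounded independently of $t$, such that on the box*

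$$\mathrm{dist}(y,B)^j\,|\partial_x^\alpha\partial_y^jg|\le C\Lambda_t\qquad(|\alpha|+j\le k).$$

*Proof.* Treat each component of $g$ separately. Start with $B=\{-4,4\}$ and use induction on $j$. The case $j=0$ is the hypothesis, and enlarging $B$ preserves the bounds already proved.

Let $|\alpha|+j+1\le k$ and $h=\partial_x^\alpha\partial_y^jg$. By induction, $h$ and $\nabla_xh$ are bounded by $C\Lambda_t\,\mathrm{dist}(y,B)^{-j}$. Put $s(y)=\max_x|\partial_yh(x,y)|$. By (F1), choose a maximizer $x(y)$ that is semialgebraic in $(t,y)$.

By (F2), add a bounded number of points to $B$ so that $s(y)$, $h(x(y),y)$ and all coordinates of $x(y)$ are $C^1$ and monotone between the points of $B$. There the chain rule gives

$$s(y)\le\left|\frac{d}{dy}h(x(y),y)\right|+\sum_i|\partial_{x_i}h|\,|x_i'(y)|.$$

Let $y_0$ have distance $\rho>0$ from the enlarged set $B$. On one of the two intervals of length $\rho/2$ with endpoint $y_0$, we have $s\ge s(y_0)$. Integrate over this interval. The integral of the absolute derivative of a monotone function is its oscillation. Hence $s(y_0)\rho/2\le C\Lambda_t\rho^{-j}$, as required. □

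The walls may jump as $t$ varies. The next lemma repairs this by allowing more of them.

**Lemma A.2.** *Let $W\subset T\times(-5,5)^J$ be open and semialgebraic, and suppose that it projects onto $T$. There are finitely many analytic semialgebraic maps $b^i:T\to(-5,5)^J$ such that, for each $t$, some $(t,b^i(t))$ lies in $W$.*

*Proof.* Identify $T$ and $(-5,5)^J$ with Euclidean spaces by analytic semialgebraic diffeomorphisms. By (F1) and (F2), $W$ has a section that is continuous on each of finitely many locally closed sets covering $T$. By (F3) and the openness of $W$, each piece extends to a continuous section on an open semialgebraic set $O_i$.

Put $d_i(t)=\min\{1,\mathrm{dist}(t,T\setminus O_i)\}$ and $K_i=\{d_i=\max_jd_j\}$. The sets $K_i\subset O_i$ are closed and cover $T$. By (F3), extend the $i$th section from $K_i$ to a continuous semialgebraic map $\tilde b^i$ on $T$. By (F4), approximate it with error less than

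$$\min\left\{1,\ \mathrm{dist}\big((t,\tilde b^i(t)),W^c\big)+\mathrm{dist}(t,K_i)\right\}.$$

This tolerance is positive, and the approximation is still a section over $K_i$. □

### A.3 Warping one variable

**Lemma A.3.** *Let $g$ be as in Lemma A.1, with $\Lambda_t=C\omega(t)^a$ for a rational $a\ge0$. Let $\gamma,\delta\in(0,1)$ be rational. There is a tame $Y:T\times\mathbb R\to\mathbb R$ such that, for $(x,u)\in[-3,3]^{l+1}$:*

1. *$|Y(t,u)-u|\le\gamma$, and $|\partial_u^jY|\le C$ for $j\le k$;*
2. *all derivatives of $g(t,x,Y(t,u))$ in $(x,u)$ of order at most $k$ are bounded by $C\omega^{a+\delta}$.*

*Proof.* By (F5), all derivatives of $g$ in $(x,y)$ of order at most $k$ are bounded on the box by $C\omega^M$. Put $\eta=\omega^{-M}$. For a tuple of walls $b$, define

$$\rho_b(y)=\min_i\sqrt{(y-b_i)^2+\eta^2}.$$

Use Lemma A.1 when $y$ is at least $\eta$ from the walls. Otherwise use the bound $C/\eta$ for $j\ge1$. This shows that each $t$ has a tuple $b\in(-5,5)^J$ with

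$$\max_{x,\,y,\,|\alpha|+j\le k}\ \rho_b(y)^j\,|\partial_x^\alpha\partial_y^jg|<C_1\omega^a, \tag{3}$$

where $J$ and $C_1$ are fixed.

The pairs $(t,b)$ satisfying Eq. (3) form a semialgebraic set. It is open because the box is compact. Apply Lemma A.2 and pool the coordinates of all the resulting maps. Adding walls can only decrease $\rho_b$. We obtain analytic semialgebraic walls $b_1(t),\dots,b_{J'}(t)$ for which Eq. (3) holds at every $t$. Write $\rho$ for the resulting $\rho_b$. Then $\eta\le\rho\le10$ for $|y|\le4$.

Put $\tau=\delta/(kM)$ and

$$\sigma(v)=v\,(v^2+\eta^2)^{(\tau-1)/2},\qquad U(t,y)=y+\frac{\gamma}{10J'}\sum_{i=1}^{J'}\sigma\big(y-b_i(t)\big).$$

Direct differentiation gives $\sigma'(v)\ge\tau(v^2+\eta^2)^{(\tau-1)/2}$. Since $\sigma$ is homogeneous of degree $\tau$ in $(v,\eta)$, we also have $|\sigma^{(j)}(v)|\le C(v^2+\eta^2)^{(\tau-j)/2}$. Thus $\partial_yU\ge1$ everywhere. For $|y|\le4$ and $1\le j\le k$,

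$$|U-y|\le\gamma,\qquad \partial_yU\ge c\rho^{\tau-1},\qquad |\partial_y^jU|\le C\rho^{\tau-j}.$$

Let $Y(t,\cdot)$ be the inverse of $U(t,\cdot)$. It is tame. For $|u|\le3$, we have $|Y|\le4$ and $|Y-u|\le\gamma$.

Fix $y=Y(t,u)$ and $\rho=\rho(y)$. At $s=0$, the function $s\mapsto\rho^{-\tau}U(t,y+\rho s)$ has bounded derivatives of orders $1,\dots,k$, and its first derivative is bounded below. Its inverse therefore has bounded derivatives. Undoing the scaling gives

$$|\partial_u^jY|\le C\rho^{1-j\tau}\qquad(1\le j\le k). \tag{4}$$

Since $k\tau\le1$, this proves part 1.

For $j\ge1$, each term of $\partial_x^\alpha\partial_u^j[g(t,x,Y)]$ is a constant times $\partial_x^\alpha\partial_y^ig$ times $i$ derivatives of $Y$, whose orders sum to $j$. By Eqs. (3) and (4), it is at most

$$C\omega^a\rho^{-i}\rho^{i-j\tau}\le C\omega^a\eta^{-k\tau}=C\omega^{a+\delta}.$$

The case $j=0$ is the hypothesis. □

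### A.4 Warping one cube

**Lemma A.4.** *Let $G$ be bounded and tame on $T\times\mathbb R^d$, and let $\gamma,\delta\in(0,1)$ be rational. There is a tame $\phi:T\times\mathbb R^d\to\mathbb R^d$ with the following properties for $w\in Q_3$. First, $\|\phi(t,w)-w\|_\infty\le\gamma$. Second, all $w$-derivatives of $\phi$ and of $G(t,\phi(t,w))$ of order at most $k$ are bounded by $C\omega(t)^{d\delta}$.*

*Proof.* We construct maps $\phi_l$ that change only the first $l$ coordinates, starting from $\phi_0(t,w)=w$. Let $g_l$ consist of $G\circ\phi_l$ and the first $l$ coordinates of $\phi_l$. We maintain two properties for $(w_1,\dots,w_l)\in[-3,3]^l$:

- each coordinate moves by at most $\gamma$;
- the derivatives of $g_l$ in $w_1,\dots,w_l$ of order at most $k$ are bounded by $C\omega(t,w_{l+1},\dots,w_d)^{l\delta}$.

Apply Lemma A.3 to $g_l$, with $x=(w_1,\dots,w_l)$, $y=w_{l+1}$ and parameter $t'=(t,w_{l+2},\dots,w_d)$. Its hypothesis holds because the old weight is at most $9\omega(t')$ when $|y|\le4$.

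Define $\phi_{l+1}$ by substituting $Y(t',w_{l+1})$ for $w_{l+1}$ in $\phi_l$. Part 2 of the lemma controls the old components of $g_l$. Part 1 controls the new component $Y$, which does not depend on $x$. Finally take $\phi=\phi_d$. □

### A.5 Gluing the cubes

List $\{0,\dots,6\}^d$ as $v_1,\dots,v_s$, and put $\gamma=1/s$. Fix a rational $\delta'\in(0,1)$ with $ksd\,\delta'\le\delta$. Let $\chi:\mathbb R^d\to[0,1]$ be a piecewise polynomial $C^k$ function that equals 1 on $Q_2$ and vanishes outside $Q_3$.

Start with $G_0(\epsilon,\theta,w)=f(\epsilon,\theta+\epsilon w)$. We construct bounded $C^k$ maps $G_j$ that are semialgebraic when $w$ is restricted to any cube, and that satisfy

$$G_j(\epsilon,\theta,w+v)=G_j(\epsilon,\theta+\epsilon v,w)\qquad(v\in7\mathbb Z^d). \tag{5}$$

Given $G_{j-1}$, multiply it by a compactly supported tame function of $w$ that equals 1 on $v_j+Q_4$. The product is bounded and tame. Apply Lemma A.4 to it, with parameter $(\epsilon,\theta)$, exponent $\delta'$ and cubes centered at $v_j$. For the resulting $\phi$, put

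$$\xi(\epsilon,\theta,w)=\chi(w-v_j)\big(\phi(\epsilon,\theta,w)-w\big),$$

$$\Phi_j(\epsilon,\theta,w)=w+\sum_{v\in7\mathbb Z^d}\xi(\epsilon,\theta+\epsilon v,w-v).$$

The summands have disjoint supports, so $\Phi_j$ moves each point by at most $\gamma$. For $v\in7\mathbb Z^d$, it satisfies $\Phi_j(\epsilon,\theta,w+v)=v+\Phi_j(\epsilon,\theta+\epsilon v,w)$. Hence $G_j=G_{j-1}\circ\Phi_j$, composed in $w$, has the required properties.

Now fix $\theta=0$ and $\epsilon\le1$, and define

$$\psi_\epsilon(x)=\epsilon\,(\Phi_1\circ\dots\circ\Phi_s)(x/\epsilon).$$

Then $\|\psi_\epsilon(x)-x\|_\infty\le\epsilon$ and $f(\epsilon,\psi_\epsilon(x))=G_s(\epsilon,0,x/\epsilon)$.

Let $x\in\mathcal X$ and $w=x/\epsilon$. Every lattice vector $v$ within bounded distance of $w$ has $\omega(\epsilon,\epsilon v)\le C/\epsilon$. So, within distance 1 of $w$, the derivatives of orders $1,\dots,k$ of each $\Phi_i$ are at most $\Lambda=C\epsilon^{-d\delta'}$.

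Choose $j$ and $v\in7\mathbb Z^d$ with $\|w-v_j-v\|_\infty\le1/2$, and write

$$G_s=G_j\circ\Phi_{j+1}\circ\dots\circ\Phi_s.$$

The inner maps move $w$ by less than 1, so its image lies in the interior of $v+v_j+Q_2$. By Eq. (5) and Lemma A.4, the derivatives of $G_j$ there are also at most $\Lambda$.

By the chain rule, the derivatives of $G_s$ at $w$ of order at most $k$ are bounded by $C\Lambda^{ks}\le C\epsilon^{-\delta}$. Substituting $w=x/\epsilon$ proves the theorem. □

## B PROOF OF THEOREM 6.2

### B.1 Locating a hidden move

Let all chance moves be uniform. Choose nodes $v,v'$ with different pasts in one information set $I$, with the smallest possible sum of depths. Let $i$ be the owner of $I$.

Call an information set *split* if the paths to $v$ and $v'$ both meet it and take different actions there. At most one set is split. To see this, suppose that $J$ and $K$ are split, with $J$ first on the path to $v$. By minimality, the nodes of $K$ on the two paths have the same past. Both paths then take the same action at $J$, a contradiction.

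If a split set exists, call it $J$. Otherwise some information set $J$ lies on exactly one of the paths, and we name the nodes so that this is the path to $v$. Let $u$ be the node of $J$ on the path to $v$, and let $a$ be the action taken there. If $J$ is split, let $a'$ be its action on the path to $v'$. If not, let $a'$ be any other action. By perfect recall, $J$ belongs to a player $j\ne i$.

Declare $a$ and $a'$ *allowed* at $J$, and any two actions $b,b'$ allowed at $I$. At every other information set, allow a single action that agrees with both paths wherever they meet that set.

### B.2 A family of games

Define the following functions of the play:

$$Z_0=\frac{\mathbb I\{u\text{ is reached and }a\text{ is taken}\}}{\kappa(u)},\qquad Z=\frac{\mathbb I\{v\text{ is reached}\}}{\kappa(v)}.$$

Let $Z'=\mathbb I\{v'\text{ is reached}\}/\kappa(v')$ if $J$ is split. Otherwise let $Z'$ be this quantity minus $Z$. Let $\mathbb I_b$ indicate that $b$ is taken at $I$.

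For $t\in[-1,2]$, the game $\mathcal G_t$ has independent Bernoulli rewards. A player who takes an action that is not allowed has mean reward 0. Every other player has mean reward $1/2$ plus a bonus. The bonuses are

$$c\,\mathbb I_b(Z-Z')\ \text{ for player }i,\qquad c\,(\mathbb I_bZ-tZ_0)\ \text{ for player }j,$$

and zero for the others. Choose $c>0$ so that all bonuses lie in $[-1/4,1/4]$.

**Lemma B.1.** *In an NE of $\mathcal G_t$, put $\alpha=\mathbb EZ_0$. If $\alpha=3/4$, then $t=1$. If $\alpha=1/4$, then $t=0$. If $t=-1$, then $\alpha=1$. If $t=2$, then $\alpha=0$.*

*Proof.* A player can replace each of its actions that is not allowed by an allowed one. Plays in which it took only allowed actions are unchanged. On the others, its mean reward rises from 0 to at least $1/4$. Hence an NE uses only allowed actions at every information set reached with positive probability.

Following the path to $u$, we see that $u$ is reached with probability $\kappa(u)$. So $\alpha$ is the probability of $a$ at $J$. Let $\beta$ be the probability of $b$ at $I$.

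Suppose that $0<\alpha<1$. Following both paths in the same way gives $\mathbb EZ=\alpha$ and $\mathbb EZ'=1-\alpha$. The values of players $i$ and $j$ are

$$\tfrac12+c\beta(2\alpha-1)\qquad\text{and}\qquad\tfrac12+c\alpha(\beta-t).$$

Each formula remains valid when its player changes its own probability and uses only allowed actions. Player $j$ randomizes, so $t=\beta$. Optimality for player $i$ gives $\beta=1$ when $\alpha=3/4$, and $\beta=0$ when $\alpha=1/4$.

For the last two claims, note that $v$ is reached with probability at most $\kappa(v)$. If player $j$ uses only allowed actions, then $a$ gives it an expected bonus in $[-ct,\,c(1-t)]$, while $a'$ gives zero. So $a$ is strictly better when $t=-1$ and strictly worse when $t=2$. □

### B.3 Proof of the theorem

Suppose that a sequence of separate learners has worst-case gaps tending to zero. Let $\alpha_l(t)$ be $\mathbb EZ_0$ under the cross-play tuple of the $l$th learner in $\mathcal G_t$. By Lemma 3.1, it is continuous in $t$.

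Policy tuples form a compact set and the gap is continuous. Hence, whenever $t_l\to t$, every limit point of the corresponding tuples is an NE of $\mathcal G_t$. Lemma B.1 gives $\alpha_l(-1)\to1$ and $\alpha_l(2)\to0$.

For large $l$, the intermediate value theorem gives $t_l<t_l'$ with $\alpha_l(t_l)=3/4$ and $\alpha_l(t_l')=1/4$. Lemma B.1 now forces $t_l\to1$ and $t_l'\to0$, a contradiction. □

## C PROOF OF THEOREM 6.3

### C.1 Games that refute an outcome

An *outcome* $y$ is a distribution on state-action paths, and $\|\cdot\|$ denotes total variation. Let $y(\pi)$ be the outcome of a tuple $\pi$, and put $y^*=y(\pi^*)$. Deterministic tuples have finitely many outcomes. Decrease $\eta$ so that none of them, other than $y^*$, is within $2\eta$ of $y^*$.

For a triple $e=(s,a,h)$, let $m_e(y)$ be the probability that it occurs. Using the usual Q and V values of $\pi^*$, define

$$D_i(e)=Q^{\pi^*}_{i,h}(s,a)-V^{\pi^*}_{i,h}(s)\in[-H,H].$$

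Call $e$ a *departure* if $a\ne\pi^*(s,h)$. At a departure, $D_i(e)<0$ for the mover $i$, since there are no ties. At every other triple, $D_i(e)=0$ for all players.

Given weights $\lambda_e\in[0,1]$, define mean rewards $r^\lambda$ as follows. The mover's reward is unchanged. For every other player $i$,

$$r_i^\lambda(e)=r_i(e)-(1-\lambda_e)D_i(e).$$

Telescoping, as in reward shaping [21], shows that player $i$'s value under $r^\lambda$ is

$$V^{\pi^*}_{i,1}(s_1)+\mathbb E\sum_{h=1}^HD_i^\lambda(s_h,a_h,h). \tag{6}$$

Here $D_i^\lambda(e)=D_i(e)$ if $i$ is the mover, and $D_i^\lambda(e)=\lambda_eD_i(e)$ otherwise. Thus a departure with weight zero has no effect on the other players' terms.

For $\zeta>0$, choose the weights continuously from the outcome:

$$\lambda_e(y)=\min\left\{1,\ \max\left\{2-\frac{\|y-y^*\|}{\eta},\ \frac{m_e(y)}{\zeta}\right\}\right\}.$$

If $\|y-y^*\|\le\eta$, all weights equal 1, so $r^{\lambda(y)}=r$.

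**Lemma C.1.** *For small enough $\zeta$, no tuple $\pi$ with $\|y(\pi)-y^*\|\ge\eta$ is an NE for the rewards $r^{\lambda(y(\pi))}$.*

*Proof.* Write $y=y(\pi)$. First suppose that $\|y-y^*\|\ge2\eta$. Some departure has positive probability. Choose one, $e=(s,a,h)$, with the largest depth, and let $i$ be its mover. Every deeper departure has probability zero, hence weight zero.

Let player $i$ switch to $\pi_i^*$ for the rest of the episode whenever $s$ is reached at depth $h$. On this event, all its terms in Eq. (6) from depth $h$ onward become zero, whatever the other players do. Before the switch, the terms after depth $h$ were almost surely zero, and the term at depth $h$ had negative mean. So the switch is profitable, for every $\zeta$.

Now suppose that the lemma fails along a sequence $\zeta_l\to0$, with tuples $\pi^l$. By the first part, $\eta\le\|y(\pi^l)-y^*\|\le2\eta$. Pass to a subsequence along which the tuples converge to some $\pi$ and their weights converge to some $\lambda$. Then $\pi$ is an NE for $r^\lambda$. Moreover, $\lambda_e=1$ whenever $m_e(y(\pi))>0$.

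By the choice of $\eta$, the outcome $y(\pi)$ does not come from a deterministic tuple. So $\pi$ randomizes at some history of positive probability. Take a deepest such history. Its mover is indifferent between two actions that it uses. After either action, $\pi$ is deterministic on all histories that can occur, and these contain only triples on which $r^\lambda=r$. This is a tie in $\mathcal G$, a contradiction. □

### C.2 Proof of the theorem

Fix $\zeta$ as in Lemma C.1. The gap of $\pi$ under $r^{\lambda(y(\pi))}$ is continuous in $\pi$. By compactness, it is at least some $\epsilon_0>0$ whenever $\|y(\pi)-y^*\|\ge\eta$. We measure gaps in total reward and choose $\epsilon<\epsilon_0/(2H+1)$.

The rewards $r^\lambda$ lie in $[-H,H+1]$. Map them into $[0,1]$ by

$$\tilde r^\lambda=\frac12+\frac{r^\lambda-\frac12}{\max\{1,\ 2\|r^\lambda-\frac12\|_\infty\}}.$$

This map is continuous and leaves $r$ unchanged. All episodes have length $H$, so it divides every gap by a factor of at most $2H+1$.

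Let $\mathcal G(y)$ be the game with mean rewards $\tilde r^{\lambda(y)}$, obtained from $\mathcal G$ as follows. To raise a mean from $\mu$ to $\mu'$, replace the sampled reward by 1 with probability $(\mu'-\mu)/(1-\mu)$. To lower it, replace the reward by 0 with probability $(\mu-\mu')/\mu$. The reward distributions vary continuously in total variation, and $\mathcal G(y)=\mathcal G$ whenever $\|y-y^*\|\le\eta$.

By Lemma 3.1, the map sending $y$ to the outcome of $\bar\pi^{\mathcal G(y)}$ is a continuous map from the simplex of outcomes to itself. By Brouwer's theorem, it has a fixed point $y_0$.

The tuple $\bar\pi^{\mathcal G(y_0)}$ has outcome $y_0$, and its gap under $r^{\lambda(y_0)}$ is at most $(2H+1)\epsilon<\epsilon_0$. Hence $\|y_0-y^*\|<\eta$. It follows that $\mathcal G(y_0)=\mathcal G$, so $y_0$ is the outcome of $\bar\pi^{\mathcal G}$. □
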